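\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Speed of Energy Propagation in Scattering Networks]
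{Energy Propagation in Wavelet Scattering Networks Has a Universal Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how deep and how wide a wavelet scattering network must be to capture the energy of a signal. Earlier work bounds the energy remainder for regular inputs and shows that it can decay arbitrarily slowly in general. We prove an exact asymptotic law. For every Parseval wavelet filter bank with mild decay and regularity, in any dimension, there are constants $v,\sigma>0$ with the following property. For every nonzero $f\in L^2(\R^d)$, the fraction of energy left after $N$ layers of the network with window scale $a^J$ is $\Phi\big((J-vN)/(\sigma\sqrt N)\big)+o(1)$ as $N\to\infty$, uniformly in $J$, where $\Phi$ is the normal distribution function. Thus energy descends by $v$ scales per layer, whatever the input. We deduce exact decay rates for signals with a rough point singularity, and a sharp, input-independent exponent for the number of paths that carry the energy. The proof establishes a spectral gap for a Markov chain on nonnegative functions, with an uncertainty product as Lyapunov function.
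\end{abstract}

\maketitle

\noindent\textbf{\small Keywords:} {\small Scattering transform; energy propagation; wavelets; spectral gap; central limit theorem}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42C40; 68T07; 60F05; 60J05}

\section{Introduction}

\subsection{Motivation and related work}

Mallat's scattering transform \cite{Mallat} is a convolutional network whose filters are wavelets and whose nonlinearity is the modulus. It has infinitely many layers with infinitely many nodes, so every use of it involves a truncation. The cost of stopping at depth $N$ is measured by the energy remainder $W_N^J(f)$, the part of $\norm f_2^2$ that is missing from the outputs of the first $N$ layers. Here $a^J$ is the width of the output window, and $a>1$ is the dilation factor of the wavelets.

Most known results on this quantity are upper bounds. Mallat proved that $W_N^J(f)\to0$ as $N\to\infty$ under an admissibility condition \cite[Theorem 2.6]{Mallat}, and Getter recently removed that condition \cite[Theorem 1.4]{Getter}. Exponential bounds for Sobolev inputs were obtained for classes of wavelets in dimension one by Waldspurger \cite{Waldspurger} and by Wiatowski, Grohs and B\"olcskei \cite{WGB}. F\"uhr and Getter obtained such bounds for bandlimited directional wavelets in all dimensions \cite[Corollary 4.7]{FG}. For filters of uniformly bounded bandwidth, Czaja and Li proved exponential decay on all of $L^2(\R^d)$ \cite{CL}.

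F\"uhr and Getter also showed that no rate at all holds on $L^2(\R^d)$ in the wavelet case \cite[Corollary 4.6]{FG}. Their counterexamples superpose dilates of one signal. Moving a signal up by one scale has the same effect as increasing $J$ by one, and the construction rests on the limit
\begin{equation}\label{eq:FG}
\lim_{J\to\infty}W_N^J(f)=\norm f_2^2\qquad\text{for all } f\in L^2(\R^d),\ N\in\N;
\end{equation}
see \cite[Theorem 2.7]{FG}. A shift of energy to deeper layers with growing $J$ is also visible in the experiments of Bruna and Mallat \cite[Section 3.1]{BM}.

So $W_N^J(f)$ passes from $\norm f_2^2$ to $0$ somewhere in the $(N,J)$-plane. The results above neither locate this transition nor describe its shape, and they leave open how it depends on $f$. We address the following question:

\textit{How many layers does the energy of a signal need to descend through $J$ scales?}

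\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, shows that the answer is asymptotically the same for all signals. There are constants $v,\sigma>0$, depending only on the filters, such that every $f\in L^2(\R^d)$ satisfies
\[
\lim_{N\to\infty}\ \sup_{J\in\Z}\ \Big|W_N^J(f)-\norm f_2^2\,\Phi\Big(\frac{J-vN}{\sigma\sqrt N}\Big)\Big|=0 .
\]
The wavelets need not be analytic, directional or bandlimited. The theorem and the spectral gap behind it (Theorem \ref{thm:gap}) have three main consequences.
\begin{itemize}
\item \emph{Depth.} To capture all but a fraction $\eps$ of the energy, one needs
\[
J/v+\sigma v^{-3/2}\,\Phi^{-1}(1-\eps)\sqrt J+o(\sqrt J)
\]
layers. For localized inputs of positive regularity, the error is a bounded number of layers (Corollary \ref{cor:depth}).
\item \emph{Decay rates.} For signals with a point singularity and a slowly decaying spectrum, $W_N^J(f)$ is asymptotically equal to the energy of $f$ above the frequency $a^{vN}$. For sufficiently rough power singularities, we find the exact base of the exponential decay (Theorem \ref{thm:sing}). These two statements require enough vanishing moments.
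\item \emph{Width.} There is a constant $\mathfrak h>0$ such that one subnetwork with $e^{(\mathfrak h/v+o(1))J}$ paths asymptotically captures all the energy of every input. With a smaller exponent one asymptotically captures none, even if the paths are adapted to the input (Theorem \ref{thm:width}).
\end{itemize}

Several ingredients come from elsewhere. Viewing energy as a measure on infinite paths goes back to \cite[Section 3]{Mallat}; see \cite{GT} for recent work on this path space. The positivity of the propagated signals was exploited in \cite{Mallat,Waldspurger,Getter}, and their resemblance to a Dirac mass at low frequencies in \cite[Section 3]{Mallat} and \cite[Section 2.5]{Bruna}. Our Markov chain is a nonlinear, infinite-dimensional relative of the quantum trajectories in \cite{BFPP}, from where we take the use of areas to compare two trajectories. The coupling argument follows the weak Harris theorem of \cite{HMS}, and limit laws are derived by the Nagaev--Guivarc'h method \cite{HH}. The main new step is to prove recurrence and contraction for the scattering cascade, whose state space is not compact.

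\subsection{Structure of the paper}

Section \ref{sec:review} fixes the setting and expresses $W_N^J(f)$ as a first passage probability. Section \ref{sec:memory} proves the spectral gap, and Section \ref{sec:speed} derives the main theorem. Section \ref{sec:appl} treats point singularities and the width of the network.

\subsection{Notation}

We write $\widehat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx$, $\norm{f}=\norm f_2$, and $\norm f_{(t)}=\norm{|x|^tf}$. The ball with center $\xi$ and radius $t$ is $B_t(\xi)$, and $B_t=B_t(0)$. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the filters.

For fixed $0<t<1/2$ we have
\begin{equation}\label{eq:standard}
\norm{|\xi|^t\,\widehat{|u|}}\le\norm{|\xi|^t\,\widehat u},\qquad
\norm{|\xi|^{-t}\,\widehat u}\le C\norm u_{(t)} .
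\end{equation}
The first inequality holds because $\norm{|\xi|^t\widehat u}^2$ is a constant multiple of $\iint|u(x)-u(y)|^2|x-y|^{-d-2t}\,dx\,dy$. The second is Pitt's inequality \cite{Beckner}.

For probability measures, $\norm{\mu-\mu'}_{TV}=\sup_A|\mu(A)-\mu'(A)|$. For probability vectors, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
\norm{\p-\q}_{TV}^2\le1-\Big(\sum_\lambda\sqrt{\p_\lambda\q_\lambda}\Big)^2 .
\end{equation}

\subsection{A brief review of wavelet scattering}\label{sec:review}

Fix $a>1$ and nonzero functions $\phi,\psi^1,\dots,\psi^L\in L^1(\R^d)\cap L^2(\R^d)$ that satisfy the Littlewood--Paley condition
\[
|\widehat\phi(\xi)|^2+\sum_{j=1}^\infty\sum_{l=1}^L|\widehat{\psi^l}(a^{-j}\xi)|^2=1\quad\text{a.e. }\xi\in\R^d .
\]
In \cite{Mallat,FG}, the $\psi^l$ are rotations of one wavelet. For $\lambda=(j,l)\in\Lambda:=\Z\times\{1,\dots,L\}$, let $\psi_\lambda=a^{jd}\psi^l(a^j\,\cdot)$. Whenever $\lambda$ appears, $j$ and $l$ denote its components. Set $\Lambda_J=\{\lambda:j>-J\}$ and $\phi_J=a^{-Jd}\phi(a^{-J}\,\cdot)$. Rescaling and the Riemann--Lebesgue lemma give
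\begin{equation}\label{eq:LP}
\sum_{\lambda\in\Lambda}|\widehat{\psi_\lambda}|^2=1,\qquad \sum_{\lambda\notin\Lambda_J}|\widehat{\psi_\lambda}|^2=|\widehat{\phi_J}|^2\qquad\text{a.e.}
\end{equation}

Let $U[\lambda]f=|f*\psi_\lambda|$. For a path $p=(\lambda_1,\dots,\lambda_n)$, let $U[p]=U[\lambda_n]\cdots U[\lambda_1]$. The outputs of the network are $S_J[p]f=(U[p]f)*\phi_J$ for $p\in\mathcal P_J:=\bigcup_{n\ge0}\Lambda_J^n$, and the energy remainder is
\[
W_N^J(f):=\sum_{p\in\Lambda_J^N}\norm{U[p]f}^2=\norm f^2-\sum_{n<N}\sum_{p\in\Lambda_J^n}\norm{S_J[p]f}^2 .
\]
With the unitary dilation $Df=a^{d/2}f(a\,\cdot)$, we have $W_N^J(D^kf)=W_N^{J+k}(f)$.

The following assumption is in force throughout.

\begin{assumption}\label{ass}
Let $m=\lfloor d/2\rfloor+1$. There is $\eta\in(0,1/4]$ such that the weak derivatives of the $\widehat{\psi^l}$ satisfy
\[
(1+|\xi|)^{2\eta}\,\partial^\alpha\widehat{\psi^l}\in L^2(\R^d)\cap L^\infty(\R^d)\qquad\text{for all }|\alpha|\le m .
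\]
\end{assumption}

It holds for all Schwartz wavelets. It also holds for all compactly supported wavelets of positive Sobolev regularity, such as those of Haar and Daubechies, since then each $x^\alpha\psi^l$ has a H\"older modulus of continuity in $L^1$ and in $L^2$. By \eqref{eq:LP} we have $\widehat{\psi^l}(0)=0$, so the assumption implies
\begin{equation}\label{eq:decay}
|\widehat{\psi^l}(\xi)|\le C\min\{|\xi|,|\xi|^{-2\eta}\} .
\end{equation}

We now rescale the signal after each layer. Define
\[
T_\lambda f:=D^{-j}(f*\psi_\lambda)=(D^{-j}f)*\psi^l,\qquad\text{so that}\qquad
\widehat{T_\lambda f}(\xi)=a^{jd/2}\widehat f(a^j\xi)\,\widehat{\psi^l}(\xi).
\]
By \eqref{eq:LP}, $\sum_\lambda\norm{T_\lambda f}^2=\norm f^2$. For a \emph{word} $w=(\lambda_1,\dots,\lambda_n)$ with \emph{letters} $\lambda_k=(j_k,l_k)$, set $R_wf=|T_{\lambda_n}\cdots|T_{\lambda_1}f|\cdots|$. Then
\[
R_wf=D^{-(j_1+\dots+j_n)}U[p]f,\qquad\text{where } p=\big((j_1+\dots+j_k,\,l_k)\big)_{k=1}^n .
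\]
This is a bijection between words and paths: a word records the increments of its path.

For a unit vector $f\in L^2(\R^d)$, Kolmogorov's extension theorem gives a probability measure $\PP_f$ on $\Lambda^\N$ under which the first $n$ letters equal $w$ with probability $\norm{R_wf}^2$. We write $\E_f$ for its expectation. With $w$ the word of the first $n$ letters, we define
\[
f_n=\frac{R_wf}{\norm{R_wf}},\quad X_n=-\sum_{k=1}^nj_k,\quad M_n=\max_{1\le k\le n}X_k,\quad \tau_J=\inf\{n\ge1:X_n\ge J\}.
\]
Thus $X_n$ is the number of scales by which the path has descended. The operators $R_w$ are positively homogeneous. Hence, given the first $n$ letters, the remaining ones have law $\PP_{f_n}$. We call this the Markov property.

\begin{lemma}\label{lem:dictionary}
Let $f,f'$ be unit vectors and $N\ge1$.
\begin{enumerate}
\item[a)] $W_N^J(f)=\PP_f(M_N<J)=\PP_f(\tau_J>N)$.
\item[b)] For $p\in\Lambda_J^n$, the energy $\norm{S_J[p]f}^2$ is the probability that $\tau_J=n+1$ and the first $n$ letters form the word of $p$.
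\item[c)] $\norm{\PP_f-\PP_{f'}}_{TV}\le\norm{f-f'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The path of a word of length $N$ lies in $\Lambda_J^N$ exactly when $M_N<J$. This gives a), and b) follows from the second identity in \eqref{eq:LP}. The modulus is nonexpansive, so $\sum_{w\in\Lambda^n}\norm{R_wf-R_wf'}^2\le\norm{f-f'}^2$. By the Cauchy--Schwarz inequality, $\frac12\sum_{w\in\Lambda^n}\big|\norm{R_wf}^2-\norm{R_wf'}^2\big|\le\norm{f-f'}$ for all $n$, which proves c).
\end{proof}

\section{Loss of Memory Along Scattering Paths}\label{sec:memory}

In this section we show that the chain $(f_n)$ forgets its starting point exponentially fast. We first explain the idea.

A wavelet of very low frequency cannot tell a localized nonnegative function from a multiple of a Dirac mass. After a long jump to low frequencies, the state is therefore close to the normalized modulus of a wavelet, whatever it was before. There are two obstacles to using this. First, the required length of the jump depends on the ratio between the width of the state and its wavelength. We show that this ratio, an uncertainty product, contracts on average when it is large. Second, a jump restarts the chain only approximately. We show that the remaining discrepancy contracts as well.

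For a unit vector $g$, define its frequency and its radius by
\[
\omega(g):=\norm{|\xi|^\eta\,\widehat g}^{1/\eta},\qquad r(g):=\norm g_{(m)}^{1/m}.
\]
Let $\X$ be the set of unit vectors for which both are finite, and let $\X_+=\{g\in\X:g\ge0\}$. Put $\theta=\eta/4$ and $\kappa=\theta/m$, and define
\begin{gather*}
Y(g,h):=\omega(g)^\theta\norm h_{(m)}^\kappa,\qquad V(g):=Y(g,g)=\big(\omega(g)r(g)\big)^\theta,\\
\Gamma(g):=(1+\omega(g))^{2\theta}(1+r(g))^\theta .
\end{gather*}
In this section, $h$ always denotes a function with $\norm h+\norm h_{(m)}<\infty$. Note that $Y(Dg,Dh)=Y(g,h)$. For $g\in\X$ we have
\begin{equation}\label{eq:L1}
c\,\omega(g)^{-d/2}\le\norm g_1\le C\,r(g)^{d/2}.
\end{equation}
Indeed, half of the mass of $|\widehat g|^2\le\norm g_1^2$ lies in $B_{C\omega(g)}$ by Chebyshev's inequality. The upper bound follows from the Cauchy--Schwarz inequality and $m>d/2$. In particular, $c\le V\le\Gamma$ and $|\ln\omega|\le C\Gamma$ on $\X$.

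For a single step from $g$, we write $\p_\lambda=\p_\lambda(g)=\norm{T_\lambda g}^2$ and $g_\lambda=|T_\lambda g|/\sqrt{\p_\lambda}$. Then $\E_g[F_\lambda]=\sum_\lambda\p_\lambda F_\lambda$, where letters with $\p_\lambda=0$ are omitted. The next two lemmas describe how one step changes $\omega$ and $r$. They show in particular that $g_\lambda\in\X_+$ whenever $g\in\X$.

\begin{lemma}\label{lem:freq}
There is $\beta_0<1$ such that the following hold.
\begin{enumerate}
\item[a)] If $g\in\X$, then $\E_g[\omega(g_\lambda)^{2\eta}]\le C$, $\E_g[a^{\eta j}]\le C\omega(g)^\eta$, and $\E_g[a^{-\eta j}]\le Cr(g)^\eta$.
\item[b)] If $g\in\X_+$, then $\E_g[(a^j\omega(g_\lambda))^\eta]\le\beta_0\,\omega(g)^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d\nu=|\widehat g|^2d\xi$, and define the probability vector $\q_\lambda=\omega(g)^{-2\eta}\int|\xi|^{2\eta}|\widehat{\psi_\lambda}|^2d\nu$. By \eqref{eq:standard},
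\begin{equation}\label{eq:pq}
\p_\lambda\,\omega(g_\lambda)^{2\eta}\le\int|a^{-j}\xi|^{2\eta}|\widehat{\psi_\lambda}|^2d\nu=a^{-2\eta j}\omega(g)^{2\eta}\q_\lambda .
\end{equation}
By \eqref{eq:decay}, $\sum_\lambda|a^{-j}\xi|^t|\widehat{\psi_\lambda}(\xi)|^2\le C$ for $|t|\le2\eta$. The case $t=2\eta$ gives the first bound in a). The cases $t=\mp\eta$ give $\E_g[a^{\pm\eta j}]\le C\int|\xi|^{\pm\eta}d\nu$, and the other two bounds follow from Jensen's inequality and \eqref{eq:standard}.

For b), by \eqref{eq:pq} it suffices to prove $\sum_\lambda\sqrt{\p_\lambda\q_\lambda}\le\beta_0$. By \eqref{eq:hell}, it is enough to show that $\norm{\p-\q}_{TV}\ge c$. Applying a power of $D$ to $g$ shifts $\p$ and $\q$ by the same amount, so we may assume $1\le\omega(g)<a$.

Positivity enters through Wiener's inequality for positive definite functions,
\begin{equation}\label{eq:wiener}
\nu(B_{bt}(\xi_0))\le Cb^d\,\nu(B_t)\qquad(t>0,\ b\ge1,\ \xi_0\in\R^d).
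\end{equation}
To prove it, take a Schwartz function $\chi\ge0$ with $\widehat\chi(0)=1$ and $\operatorname{supp}\widehat\chi\subseteq B_1$, and let $\chi_t=t^d\chi(t\,\cdot)$. As in \cite[Lemma 2.7]{Mallat}, $|g*(e^{2\pi i\xi_0\cdot x}\chi_t)|\le g*\chi_t$. Plancherel's theorem gives $\nu(B_{ct}(\xi_0))\le4\nu(B_t)$, and \eqref{eq:wiener} follows by covering.

The Sobolev embedding on unit cubes and Assumption \ref{ass} yield
\[
\sum_{n\in\Z^d}\ \sup_{\zeta\in n+[0,1]^d}|\zeta|^{2\eta}|\widehat{\psi^l}(\zeta)|^2<\infty .
\]
Split $\R^d$ into cubes of side $a^j$ and apply \eqref{eq:wiener} to each. This gives $\q_\lambda\le Ca^{2\eta j}\nu(B_{a^j})$, and hence, for $k\ge0$,
\[
\q(\{j\le-k\})\le Ca^{-2\eta k}\,\nu(B_{a^{-k}}).
\]
On the other hand, $\sum_{\lambda\in\Lambda_k}|\widehat{\psi_\lambda}(\xi)|^2\le C|a^k\xi|^2$ by \eqref{eq:decay}. So \eqref{eq:LP} and \eqref{eq:wiener} give
\[
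\p(\{j\le-k\})\ge\tfrac12\nu(B_{ca^{-k}})\ge c\,\nu(B_{a^{-k}}).
\]
Finally, $\nu(B_{a^{-k}})\ge ca^{-kd}$, by \eqref{eq:wiener} and $\nu(B_C)\ge1/2$. For a large fixed $k$, the two probabilities thus differ by at least a positive constant.
\end{proof}

\begin{lemma}\label{lem:space}
For every $\eps>0$ there is $C_\eps$ with the following property. For each $h$ there are numbers $c_\lambda\ge0$ with $\sum_\lambda c_\lambda^2\le(1+\eps)^2$ and
\[
\norm{T_\lambda h}_{(m)}\le c_\lambda\big(a^{jm}\norm h_{(m)}+C_\eps\norm h\big)\qquad\text{for all }\lambda\in\Lambda .
\]
\end{lemma}

\begin{proof}
We may assume $\norm h=1$, and we put $r=r(h)$. We use the identity
\[
\norm u_{(m)}^2=(2\pi)^{-2m}\sum_{|\alpha|=m}\frac{m!}{\alpha!}\norm{\partial^\alpha\widehat u}^2
\]
for $u=T_\lambda h$, and expand by the Leibniz rule. The terms in which all derivatives fall on $\widehat h$ have joint norm $(a^jr)^mb_\lambda$, where $\sum_\lambda b_\lambda^2=1$ by \eqref{eq:LP}. Every other term has norm at most a constant times
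\[
a^{j|\alpha|}\big\lVert\partial^\alpha\widehat h\cdot(\partial^{\alpha'}\widehat{\psi^l})(a^{-j}\,\cdot)\big\rVert=:(a^jr)^{|\alpha|+\eta}\,b_\lambda^{\alpha,\alpha'},\qquad|\alpha|<m,\quad|\alpha'|\le m .
\]
Assumption \ref{ass} gives $\sum_ja^{-2\eta j}|(\partial^{\alpha'}\widehat{\psi^l})(a^{-j}\xi)|^2\le C|\xi|^{-2\eta}$. By \eqref{eq:standard} and Jensen's inequality,
\[
\sum_\lambda(b_\lambda^{\alpha,\alpha'})^2\le Cr^{-2(|\alpha|+\eta)}\norm h_{(|\alpha|+\eta)}^2\le C .
\]
Since $0<|\alpha|+\eta<m$, we have $t^{|\alpha|+\eta}\le\eps'(t^m+C_{\eps'})$ for all $t\ge0$ and $\eps'>0$. Take $c_\lambda=b_\lambda+C\eps'\sum_{\alpha,\alpha'}b_\lambda^{\alpha,\alpha'}$ with $\eps'$ small.
\end{proof}

The gain in Lemma \ref{lem:freq} b) is a fixed factor, while the loss in Lemma \ref{lem:space} is arbitrarily small. Together they give the Lyapunov estimate.

\begin{lemma}\label{lem:lyap}
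There is $\beta<1$ such that the following hold.
\begin{enumerate}
\item[a)] For all $g\in\X_+$ and all $h$,
\[
\Big(\E_g\big[Y(g_\lambda,T_\lambda h/\sqrt{\p_\lambda})^2\big]\Big)^{1/2}\le\beta\,Y(g,h)+C\norm h^\kappa .
\]
In particular, $(\E_g[V(g_\lambda)^2])^{1/2}\le\beta V(g)+C$.
\item[b)] For all $g\in\X$, we have $\E_g[\Gamma(g_\lambda)]\le CV(g)$ and $\E_g[a^{\theta|j|}\Gamma(g_\lambda)]\le C\Gamma(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c_\lambda$ from Lemma \ref{lem:space} and let $Z_\lambda=c_\lambda/\sqrt{\p_\lambda}$. Then $\E_g[Z_\lambda^2]\le(1+\eps)^2$, and
\[
Y(g_\lambda,T_\lambda h/\sqrt{\p_\lambda})\le\Big((a^j\omega(g_\lambda))^\theta\norm h_{(m)}^\kappa+C_\eps\,\omega(g_\lambda)^\theta\norm h^\kappa\Big)Z_\lambda^\kappa .
\]
Since $4\theta=\eta$, Lemma \ref{lem:freq} bounds the $L^4(\p)$-norm of the bracket by $\beta_0^{1/4}Y(g,h)+C_\eps\norm h^\kappa$. Since $4\kappa\le2$, the $L^4(\p)$-norm of $Z_\lambda^\kappa$ is at most $(1+\eps)^\kappa$. H\"older's inequality proves a) for small $\eps$.

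For b), take $h=g$ and $\eps=1$. Then
\[
\Gamma(g_\lambda)\le C(1+a^jr(g))^\theta\,(1+\omega(g_\lambda))^{2\theta}\,(1+Z_\lambda)^\kappa .
\]
The last two factors are bounded in $L^4(\p)$. Hence
\[
\E_g[a^{tj}\Gamma(g_\lambda)]\le C\Big(\E_g\big[a^{2tj}+a^{2(t+\theta)j}r(g)^{2\theta}\big]\Big)^{1/2}.
\]
By Lemma \ref{lem:freq} a) and Jensen's inequality, the right-hand side is at most $C(1+V(g))\le CV(g)$ for $t=0$, and at most $C\Gamma(g)$ for $t=\pm\theta$.
\end{proof}

For a small fixed $\eps>0$, the function $\mathcal V=V+\eps\Gamma$ is comparable to $\Gamma$ and satisfies
\begin{equation}\label{eq:drift}
\E_g[\mathcal V(g_\lambda)]\le\beta'\mathcal V(g)+C'\qquad(g\in\X_+)
\end{equation}
with constants $\beta'<1$ and $C'\ge1$. Using Lemma \ref{lem:lyap} b) for the first and the last step, we obtain
\begin{equation}\label{eq:moments}
\sup_{n\ge1}\E_f\big[a^{\theta|j_n|}\,\Gamma(f_n)\big]\le C\,\Gamma(f)\qquad(f\in\X).
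\end{equation}

We turn to long jumps. Write $\psi=\psi^1$ and $g^*=|\psi|/\norm\psi\in\X_+$.

\begin{lemma}\label{lem:jump}
There is $K_0$ with the following property. For all $K\ge1$ and $\eps>0$ there is $k_0$ such that, if $g\in\X_+$, $V(g)\le K$ and $k\ge k_0$, then the letter $\lambda=(\lfloor\log_a\omega(g)\rfloor-k,\,1)$ satisfies:
\begin{enumerate}
\item[a)] $\p_\lambda\ge ca^{-kd}$, $\norm{g_\lambda-g^*}\le\eps$, and $\Gamma(g_\lambda)\le K_0$;
\item[b)] if $Y(g,h)\le K\norm h^\kappa$ and $t=\widehat h(0)/\widehat g(0)$, then $\norm{T_\lambda(h-tg)}\le\eps\sqrt{\p_\lambda}\,\norm h$.
\end{enumerate}
\end{lemma}

\begin{proof}
After applying a power of $D$ to $g$ and $h$, we may assume $1\le\omega(g)<a$. Then $\lambda=(-k,1)$, and $\widehat g(0)=\norm g_1\ge c$ by \eqref{eq:L1}.

Let $h$ be as in b), which includes the case $h=g$. Then $\norm h_{(m)}\le C_K\norm h$. Since $m-\eta>d/2$, it follows that $\norm{(1+|x|^\eta)h}_1\le C_K\norm h$, and so $|\widehat h(\xi)-\widehat h(0)|\le C_K|\xi|^\eta\norm h$. The Fourier transform of $a^{kd/2}T_\lambda h$ is $\widehat h(a^{-k}\xi)\widehat\psi(\xi)$. Therefore
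\begin{equation}\label{eq:dirac}
\norm{a^{kd/2}T_\lambda h-\widehat h(0)\psi}\le C_Ka^{-k\eta}\norm h .
\end{equation}
For $h=g$ and large $k$, this gives $a^{kd/2}\sqrt{\p_\lambda}\ge\frac12\norm g_1\norm\psi\ge c$ and $\norm{g_\lambda-g^*}\le\eps$. Applying \eqref{eq:dirac} to both $h$ and $g$ gives b), because $|t|\le C_K\norm h$ and the multiples of $\psi$ cancel.

It remains to bound $\Gamma(g_\lambda)$ independently of $K$ and $\eps$. From $|\widehat g|\le\norm g_1$ and \eqref{eq:standard} we get $\omega(g_\lambda)^\eta\le2\norm{|\xi|^\eta\widehat\psi}/\norm\psi$. Moreover, $a^{kd/2}T_\lambda g=(a^{kd}g(a^k\,\cdot))*\psi$, so Young's inequality gives
\[
\norm{a^{kd/2}T_\lambda g}_{(m)}\le2^m\big(a^{-k(m-d/2)}\norm g_{(m)}\norm\psi_1+\norm g_1\norm\psi_{(m)}\big).
\]
For large $k$, the first summand is smaller than the second. Hence $r(g_\lambda)^m\le2^{m+2}\norm\psi_{(m)}/\norm\psi$.
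\end{proof}

Next we show that two inputs sent along the same path become proportional. For real-valued $u,u'$, let $|u\wedge u'|=(\norm u^2\norm{u'}^2-\ip{u,u'}^2)^{1/2}$ be the area of the parallelogram they span. For $g,g'\in\X_+$, set
\[
A_n(g,g'):=\sum_{w\in\Lambda^n}|R_wg\wedge R_wg'| .
\]

\begin{proposition}\label{prop:sync}
There is $\rho_1<1$ such that, for all $g,g'\in\X_+$ and $n\ge0$,
\[
A_n(g,g')\le\min\big\{\norm{g-g'},\ C\rho_1^n\,\Gamma(g)\Gamma(g')\big\}.
\]
\end{proposition}

\begin{proof}
\textit{Step 1: One layer.} Let $g\in\X_+$ and $h\ge0$. Put $h_\lambda=|T_\lambda h|/\sqrt{\p_\lambda(g)}$ and
\[
u=h-\ip{h,g}g,\qquad u_\lambda=h_\lambda-\ip{h_\lambda,g_\lambda}g_\lambda,\qquad\tilde u_\lambda=h_\lambda-\ip{h,g}g_\lambda .
\]
Since $\ip{h,g}\ge0$, we have $|\tilde u_\lambda|\le|T_\lambda u|/\sqrt{\p_\lambda}$ pointwise. Also, $u_\lambda=\tilde u_\lambda-\ip{\tilde u_\lambda,g_\lambda}g_\lambda$. Therefore
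\begin{equation}\label{eq:nonexp}
\E_g\norm{u_\lambda}^2\le\E_g\norm{\tilde u_\lambda}^2\le\norm u^2 .
\end{equation}
Fix $B\ge1$ with $\beta_1:=\beta(1+B)/B<1$, and define
\[
\mathsf x=\norm u^\kappa,\qquad\mathsf y=Y(g,u)+B\,\mathsf x\,V(g).
\]
Let $\mathsf x_\lambda,\mathsf y_\lambda$ be the same quantities for the pair $(g_\lambda,h_\lambda)$. Then
\[
\mathsf y_\lambda\le Y(g_\lambda,\tilde u_\lambda)+(1+B)\norm{\tilde u_\lambda}^\kappa V(g_\lambda).
\]
Lemma \ref{lem:lyap} a), the Cauchy--Schwarz inequality and \eqref{eq:nonexp} give, for some $C_1\ge1$,
\begin{equation}\label{eq:xy}
\E_g[\mathsf x_\lambda]\le\mathsf x,\qquad\E_g[\mathsf y_\lambda]\le\beta_1\mathsf y+C_1\mathsf x .
\end{equation}

\textit{Step 2: A strict gain.} Let $K=2C_1/(1-\beta_1)$, and suppose that $0<\mathsf y\le K\mathsf x$. Then $V(g)\le K$ and $Y(g,u)\le K\norm u^\kappa$, so Lemma \ref{lem:jump} b) applies to $u$. Note that
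\[
u-\frac{\widehat u(0)}{\widehat g(0)}\,g=h-tg,\qquad\text{where } t=\frac{\widehat h(0)}{\widehat g(0)}\ge0 .
\]
We obtain a letter $\lambda$ with $\p_\lambda\ge c$ and
\[
\norm{u_\lambda}\le\norm{h_\lambda-tg_\lambda}\le\norm{T_\lambda(h-tg)}/\sqrt{\p_\lambda}\le\norm u/2 .
\]
By strict concavity, $s^{\kappa/2}\le1+\frac\kappa2(s-1)-c\one_{\{s\le1/4\}}$ for $s\ge0$. Insert $s=\norm{u_\lambda}^2/\norm u^2$, take expectations over all letters, and use \eqref{eq:nonexp}. This gives $\E_g[\mathsf x_\lambda]\le(1-c_1)\mathsf x$ with a constant $c_1>0$.

\textit{Step 3: Contraction.} Let $\eps=c_1/(2C_1)$. In the case of Step 2,
\[
\E_g[\mathsf x_\lambda+\eps\mathsf y_\lambda]\le(1-c_1/2)\,\mathsf x+\beta_1\eps\mathsf y .
\]
If instead $\mathsf y>K\mathsf x$, then \eqref{eq:xy} gives
\[
\E_g[\mathsf x_\lambda+\eps\mathsf y_\lambda]\le\mathsf x+\frac{1+\beta_1}2\,\eps\mathsf y\le\Big(1-\frac{1-\beta_1}2\cdot\frac{\eps K}{1+\eps K}\Big)(\mathsf x+\eps\mathsf y).
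\]
If $\mathsf y=0$, all these quantities vanish. So in every case $\mathsf x+\eps\mathsf y$ contracts in expectation by a fixed factor $\rho_0<1$.

\textit{Step 4: Iteration.} Start from $h=g'$, and let $u_n$ be the residual after $n$ steps under $\PP_g$. On the word $w$, its norm is $|R_wg\wedge R_wg'|/\norm{R_wg}^2$. Hence $A_n(g,g')=\E_g\norm{u_n}$. By \eqref{eq:nonexp}, $\E_g\norm{u_n}^2\le\norm{u_0}^2\le\min\{1,\norm{g-g'}^2\}$, which proves the first bound. Step 3 gives $\E_g\norm{u_n}^\kappa\le C\rho_0^n\,\Gamma(g)\Gamma(g')$. By H\"older's inequality,
\[
\E_g\norm{u_n}\le(\E_g\norm{u_n}^\kappa)^{\frac1{2-\kappa}}(\E_g\norm{u_n}^2)^{\frac{1-\kappa}{2-\kappa}} .
\]
This proves the second bound with $\rho_1=\rho_0^{1/(2-\kappa)}$.
\end{proof}

We use the areas to build a measure of distance that contracts in a single step. It need not satisfy the triangle inequality.

\begin{lemma}\label{lem:coupling}
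There are $\rho<1$ and functions $\dd,\tilde\dd$ on $\X_+\times\X_+$ with
\[
\norm{g-g'}/\sqrt2\le\dd(g,g')\le1,\qquad c\,\tilde\dd(g,g')^2\le\dd(g,g')\big(\Gamma(g)+\Gamma(g')\big)\le C\,\tilde\dd(g,g')^2,
\]
such that, for each pair $g,g'$, some coupling $(\lambda,\lambda')$ of $\p(g)$ and $\p(g')$ satisfies
\[
\E[\tilde\dd(g_\lambda,g'_{\lambda'})]\le\rho\,\tilde\dd(g,g'),\qquad\E[\dd^*]\le\dd(g,g').
\]
Here $\dd^*=\dd(g_\lambda,g'_\lambda)$ if $\lambda=\lambda'$, and $\dd^*=1$ otherwise.
\end{lemma}

\begin{proof}
Fix $\gamma>1$ with $\gamma\rho_1<1$, and define
\[
\delta=\sum_{n\ge0}\gamma^{n+1}A_n,\qquad\dd=\min\{1,\delta\}.
\]
Since $\ip{g,g'}\ge0$, we have $\norm{g-g'}/\sqrt2\le A_0(g,g')\le\dd(g,g')$. Write $\p'=\p(g')$. By homogeneity,
\[
\sum_\lambda\sqrt{\p_\lambda\p'_\lambda}\ \delta(g_\lambda,g'_\lambda)=\sum_{n\ge0}\gamma^{n+1}A_{n+1}(g,g')=\gamma^{-1}\delta(g,g')-A_0(g,g').
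\]
Furthermore, $\sum_\lambda\sqrt{\p_\lambda\p'_\lambda}\ge\ip{g,g'}$, so \eqref{eq:hell} gives $\norm{\p-\p'}_{TV}\le A_0(g,g')$.

If $\dd(g,g')<1$, we use a maximal coupling. Both letters then equal $\lambda$ with probability $\min\{\p_\lambda,\p'_\lambda\}$, and they differ with probability $\norm{\p-\p'}_{TV}$. Hence $\E[\dd^*]\le\gamma^{-1}\dd(g,g')$.

If $\dd(g,g')=1$, we choose the letters independently, and $\E[\dd^*]\le\dd(g,g')$ is trivial. Suppose in addition that $V(g),V(g')\le K:=4C'/(1-\beta')$, with the constants of \eqref{eq:drift}. By Proposition \ref{prop:sync} and dominated convergence, any two sufficiently close elements of $\{\Gamma\le K_0\}$ satisfy $\delta\le1/2$. So Lemma \ref{lem:jump} a) shows that $\dd(g_\lambda,g'_{\lambda'})\le1/2$ with probability at least $c$.

Let $t=\mathcal V(g)+\mathcal V(g')$. We have shown that $\E[\dd(g_\lambda,g'_{\lambda'})]\le\dd(g,g')$ always, with an extra factor $1-c_2<1$ if $t\le K$. Choose $\eps>0$ with $(1-c_2)(1+2\eps C')<1$, and put $\tilde\dd(g,g')^2=\dd(g,g')(1+\eps t)$. By the Cauchy--Schwarz inequality and \eqref{eq:drift},
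\[
\big(\E[\tilde\dd(g_\lambda,g'_{\lambda'})]\big)^2\le\E[\dd(g_\lambda,g'_{\lambda'})]\cdot(1+\eps\beta't+2\eps C').
\]
For $t\le K$, this is at most $(1-c_2)(1+2\eps C')\,\tilde\dd(g,g')^2$. For $t>K$, the last factor is at most $1+\eps t(1+\beta')/2\le(1-c)(1+\eps t)$. In both cases we obtain the claimed contraction.
\end{proof}

Let $\mathcal B$ be the Banach space of functions $\varphi:\X_+\to\C$ with finite norm
\[
\norm\varphi_{\mathcal B}=\sup_g\frac{|\varphi(g)|}{\Gamma(g)^{1/2}}+[\varphi],\qquad[\varphi]=\sup_{g\ne g'}\frac{|\varphi(g)-\varphi(g')|}{\tilde\dd(g,g')} .
\]
For $|z|<z_0:=\frac\theta2\ln a$, define the transfer operator $\LL_z\varphi(g)=\E_g[e^{-zj}\varphi(g_\lambda)]$. The Markov property gives $\LL_z^n\varphi(g)=\E_g[e^{zX_n}\varphi(g_n)]$. We denote the left shift on $\Lambda^\N$ by $\Sigma$.

\begin{theorem}\label{thm:gap}
The following hold.
\begin{enumerate}
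\item[a)] The operators $\LL_z$, $|z|<z_0$, form a holomorphic family of bounded operators on $\mathcal B$.
\item[b)] There is a projection $\Pi$ onto the constants with $\norm{\LL_0^n-\Pi}_{\mathcal B\to\mathcal B}\le C\rho^n$.
\item[c)] There is a shift-invariant ergodic probability measure $\mu$ on $\Lambda^\N$ such that $\norm{\PP_f\circ\Sigma^{-n}-\mu}_{TV}\to0$ for every unit vector $f\in L^2(\R^d)$. For $f\in\X$, this distance is at most $C\Gamma(f)^{1/2}\rho^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Let $F:\Z\to\C$ satisfy $|F(j)|\le a^{\theta|j|/2}$, and let $\norm\varphi_{\mathcal B}\le1$. Lemma \ref{lem:lyap} b) gives $\E_g|F(j)\varphi(g_\lambda)|\le C\Gamma(g)^{1/2}$. For the coupling of Lemma \ref{lem:coupling}, we have
\[
|F(j)\varphi(g_\lambda)-F(j')\varphi(g'_{\lambda'})|\le C(\dd^*)^{1/2}\big(a^{\theta|j|}\Gamma(g_\lambda)+a^{\theta|j'|}\Gamma(g'_{\lambda'})\big)^{1/2}.
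\]
This follows from the seminorm if $\lambda=\lambda'$, and from the weighted supremum otherwise. By the Cauchy--Schwarz inequality and Lemma \ref{lem:lyap} b), the expectation is at most $C\tilde\dd(g,g')$. So the operator $\varphi\mapsto\E_g[F(j)\varphi(g_\lambda)]$ has norm at most $C$, uniformly in $F$. The choices $F(j)=(-z_0j)^k/k!$ show that the power series of $\LL_z$ converges in operator norm for $|z|<z_0$.

b) Lemma \ref{lem:coupling} gives $[\LL_0^n\varphi]\le\rho^n[\varphi]$. Since $\tilde\dd(g,g^*)\le C\Gamma(g)^{1/2}$, it follows that
\[
|\LL_0^n\varphi(g)-\LL_0^n\varphi(g^*)|\le C\rho^n[\varphi]\,\Gamma(g)^{1/2}.
\]
Averaging over one step from $g^*$ gives $|\LL_0^{n+1}\varphi(g^*)-\LL_0^n\varphi(g^*)|\le C\rho^n[\varphi]$. So b) holds with $\Pi\varphi=\lim_n\LL_0^n\varphi(g^*)$.

c) For an event $A$, let $\varphi_A(g)=\PP_g(A)$. Lemma \ref{lem:dictionary} c) gives $\norm{\varphi_A}_{\mathcal B}\le C$. By b), $\PP_g(\Sigma^{-n}A)=\LL_0^n\varphi_A(g)$ converges to $\mu(A):=\Pi\varphi_A$ at the stated rate, uniformly in $A$. Hence $\mu$ is a shift-invariant probability measure. The estimate extends to $f\in\X$ by conditioning on the first letter and using \eqref{eq:moments}. Convergence for all unit vectors follows from Lemma \ref{lem:dictionary} c), because $\X$ is dense in the unit sphere.

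If $\Sigma^{-1}A=A$, then $\varphi_A=\LL_0^n\varphi_A$ for all $n$, so $\varphi_A\equiv\mu(A)$. The conditional $\PP_g$-probability of $A$ given the first $n$ letters is $\varphi_A(g_n)=\mu(A)$, and it converges almost surely to $\one_A$. Thus $\mu(A)\in\{0,1\}$.
\end{proof}

\section{The Speed of Scattering Propagation}\label{sec:speed}

In this section we derive the main theorem from the spectral gap. The constants $v$ and $\sigma$ come from the leading eigenvalue $e^{\Theta(z)}$ of $\LL_z$.

\begin{proposition}\label{prop:pressure}
There are $z_1>0$ and a function $\Theta$, holomorphic near the disc $|z|\le z_1$, real on the real axis, and with $\Theta(0)=0$, such that the following hold.
\begin{enumerate}
\item[a)] For $|z|\le z_1$, $n\ge1$, $f\in\X$ and $\varphi\in\mathcal B$, we have $\norm{\LL_z^n}_{\mathcal B\to\mathcal B}\le C|e^{n\Theta(z)}|$ and
\begin{gather}
\big|\E_f[e^{zX_n}\varphi(f_n)]\big|\le C\Gamma(f)^{1/2}\norm\varphi_{\mathcal B}\,|e^{n\Theta(z)}|,\label{eq:upper}\\
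\big|e^{-n\Theta(z)}\E_f[e^{zX_n}]-1\big|\le C\Gamma(f)^{1/2}|z| .\label{eq:quasi}
\end{gather}
\item[b)] The numbers $v:=\Theta'(0)$ and $\sigma^2:=\Theta''(0)$ are strictly positive.
\end{enumerate}
\end{proposition}

\begin{proof}
a) By Theorem \ref{thm:gap}, $1$ is an algebraically simple eigenvalue of $\LL_0$, and the rest of the spectrum lies in the disc of radius $\rho$. Fix $\rho'\in(\rho,1)$. Analytic perturbation theory \cite[Chapter VII, \S1]{Kato}, \cite[Chapter III]{HH} gives, uniformly for small $|z|$,
\[
\LL_z^n=e^{n\Theta(z)}\Pi_z+O\big((\rho')^n\big).
\]
Here $\Theta$ and the rank-one projections $\Pi_z$ are holomorphic, $\Theta(0)=0$, and $e^{\Theta(z)}$ is the only spectral value of modulus larger than $\rho'$. For real $z$, the operator commutes with complex conjugation, so $\Theta(z)$ is real.

This proves the operator bound. Next,
\[
\E_f[e^{zX_n}\varphi(f_n)]=\E_f[e^{-zj_1}(\LL_z^{n-1}\varphi)(f_1)],
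\]
so \eqref{eq:upper} follows from \eqref{eq:moments}. The holomorphic function $e^{-n\Theta(z)}\E_f[e^{zX_n}]$ is thus bounded by $C\Gamma(f)^{1/2}$, and it equals $1$ at $0$. Cauchy's estimates give \eqref{eq:quasi} on a smaller disc. They also give
\begin{equation}\label{eq:meanvar}
|\E_f[X_n]-vn|\le C\Gamma(f)^{1/2},\qquad|\operatorname{Var}_f(X_n)-\sigma^2n|\le C\Gamma(f).
\end{equation}

b) Take $f=g^*$. Iterating Lemma \ref{lem:freq} b) gives $\E_f[(a^{-X_n}\omega(f_n))^\eta]\le C\beta_0^n$. By \eqref{eq:moments}, $\E_f|\ln\omega(f_n)|\le C$. Jensen's inequality and \eqref{eq:meanvar} therefore yield $v\ge\ln(1/\beta_0)/(\eta\ln a)>0$.

By \eqref{eq:moments}, there is $K_1$ such that, for $f=g^*$,
\begin{equation}\label{eq:recur}
\PP_f(\Gamma(f_n)\le K_1)\ge1/2\qquad\text{for all }n\ge0 .
\end{equation}
Let $\Delta_1,\dots,\Delta_n$ be the martingale differences of $X_n$ obtained by revealing the letters one at a time. By the Markov property and \eqref{eq:meanvar},
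\[
\Delta_i\ge-j_i-v-C\Gamma(f_{i-1})^{1/2}-C\Gamma(f_i)^{1/2}.
\]
Suppose $\Gamma(f_{i-1})\le K_1$. For each large $k$, Lemma \ref{lem:jump} a) gives a letter with $-j_i\ge k-C$ and $\Gamma(f_i)\le K_0$, whose conditional probability is at least $ca^{-kd}$. For a large fixed $k$, this letter makes $\Delta_i\ge1$. Hence $\operatorname{Var}_f(X_n)=\sum_i\E_f[\Delta_i^2]\ge cn$, and $\sigma^2>0$.
\end{proof}

We now prove the main result.

\begin{theorem}\label{thm:main}
Let the wavelets satisfy Assumption \ref{ass}, and let $v,\sigma>0$ be the constants of Proposition \ref{prop:pressure}. Then every $f\in L^2(\R^d)$ satisfies
\[
\lim_{N\to\infty}\ \sup_{J\in\Z}\ \Big|W_N^J(f)-\norm f^2\,\Phi\Big(\frac{J-vN}{\sigma\sqrt N}\Big)\Big|=0 .
\]
For $f\in\X$, the supremum is at most $C\Gamma(f)^{1/2}N^{-1/2}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
By homogeneity, density and Lemma \ref{lem:dictionary}, it suffices to prove the last assertion, with $W_N^J(f)=\PP_f(M_N<J)$. Fix $t\in(0,z_1]$ so small that $\Theta(-t)<0$ and $\operatorname{Re}\Theta(iy)\le-\sigma^2y^2/4$ for $|y|\le t$.

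\textit{Step 1: The endpoint $X_N$.} Let $y=s/(\sigma\sqrt N)$ with $|y|\le t$. By \eqref{eq:quasi} and Taylor expansion of $\Theta$,
\[
\big|\E_f[e^{iy(X_N-vN)}]-e^{-s^2/2}\big|\le C\Gamma(f)^{1/2}N^{-1/2}(|s|+|s|^3)e^{-s^2/4}.
\]
We use Esseen's smoothing inequality \cite[Section XVI.3]{Feller}. It states that a distribution function $F$ with characteristic function $\zeta$ satisfies
\[
\sup_x|F(x)-\Phi(x)|\le\frac1\pi\int_{-T}^T\frac{|\zeta(s)-e^{-s^2/2}|}{|s|}\,ds+\frac CT\qquad(T>0).
\]
With $T=t\sigma\sqrt N$, we obtain
\[
\sup_J\Big|\PP_f(X_N<J)-\Phi\Big(\frac{J-vN}{\sigma\sqrt N}\Big)\Big|\le C\Gamma(f)^{1/2}N^{-1/2}.
\]

\textit{Step 2: From $X_N$ to $M_N$.} The Fej\'er kernel $t^{-1}\int_{-t}^t(1-|y|/t)e^{iyu}\,dy$ is nonnegative and equals $1$ at $u=0$. So for $0\le\varphi\in\mathcal B$, $k\ge1$ and $x\in\Z$, \eqref{eq:upper} gives
\[
\E_f[\one_{\{X_k=x\}}\varphi(f_k)]\le\frac1t\int_{-t}^t\big|\E_f[e^{iyX_k}\varphi(f_k)]\big|\,dy\le C\Gamma(f)^{1/2}\norm\varphi_{\mathcal B}\,k^{-1/2}.
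\]
If $X_N<J\le M_N$, then $X_k=x$ for some $k<N$ and $x\ge J$, and $e^{-t(X_N-X_k)}\ge e^{t(x-J)}$. By the Markov property,
\begin{align*}
\PP_f(X_N<J\le M_N)&\le\sum_{k=1}^{N-1}\sum_{x\ge J}e^{-t(x-J)}\,\E_f\big[\one_{\{X_k=x\}}(\LL_{-t}^{N-k}1)(f_k)\big]\\
&\le C\Gamma(f)^{1/2}\sum_{k=1}^{N-1}k^{-1/2}e^{(N-k)\Theta(-t)}\le C\Gamma(f)^{1/2}N^{-1/2}.
\end{align*}
Since $X_N\le M_N$, the two steps prove the theorem.
\end{proof}

\begin{corollary}\label{cor:depth}
Let $0\ne f\in L^2(\R^d)$ and $\eps\in(0,1)$. As $J\to\infty$, the least $N$ with $W_N^J(f)\le\eps\norm f^2$ equals
\[
\frac Jv+\frac{\sigma}{v^{3/2}}\,\Phi^{-1}(1-\eps)\sqrt J+o(\sqrt J).
\]
If $f\in H^s(\R^d)$ for some $s>0$ and $|x|^mf\in L^2(\R^d)$, the error is $O(1)$.
\end{corollary}

\begin{proof}
Let $N$ differ from the sum of the first two terms by $b$, where $|b|\le\sqrt J$. Uniformly in $b$,
\[
\frac{J-vN}{\sigma\sqrt N}=\Phi^{-1}(\eps)-\frac{v^{3/2}b}{\sigma\sqrt J}+O(J^{-1/2}).
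\]
Since $W_N^J(f)$ is nonincreasing in $N$, the first claim follows from Theorem \ref{thm:main}, taking $b=\pm\delta\sqrt J+O(1)$ with $\delta>0$ arbitrarily small.

For the second claim we may assume $\eta\le s$. Indeed, decreasing $\eta$ preserves Assumption \ref{ass} and, by \eqref{eq:meanvar}, does not change $v$ or $\sigma$. Then $f/\norm f\in\X$, and it suffices to take $|b|$ bounded and large.
\end{proof}

\begin{remark}
For the bandlimited directional wavelets of \cite[Corollary 4.7]{FG}, the estimate \cite[Theorem 3.5]{FG} gives $W_N^J(f)\le Ca^{2J}\alpha^{2N}\norm f_{H^1}^2$ with an explicit $\alpha<1$. Taking $J=\lceil vN\rceil$ in Theorem \ref{thm:main} shows that $v\ge\log_a(1/\alpha)$. Explicit decay estimates of this kind are thus lower bounds for the speed.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Signals with a point singularity}

We now fix $J$ and let $N\to\infty$, as in the literature on energy decay. Theorem \ref{thm:main} suggests that $N$ layers capture the frequencies below $a^{vN}$. We make this precise for signals whose high frequencies are concentrated at one point.

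\begin{definition}
Let $b:[0,\infty)\to(0,\infty)$ be nonincreasing. We say that $f\in L^2(\R^d)$ has a \textbf{point singularity with profile $b$} if $\widehat f\in C^m(\R^d)$,
\[
|\partial^\alpha\widehat f(\xi)|^2\le C_f(1+|\xi|)^{-d-2|\alpha|}\,b(|\xi|)\qquad(|\alpha|\le m,\ \xi\in\R^d),
\]
and $|\widehat f(\xi)|^2\ge c_f|\xi|^{-d}b(|\xi|)$ for all large $|\xi|$.
\end{definition}

For example, let $0<s<d/2$. The Bessel kernel given by $\widehat f(\xi)=(1+|\xi|^2)^{-d/4-s/2}$ behaves like $|x|^{s-d/2}$ at the origin, and it has profile $(1+t)^{-2s}$.

\begin{theorem}\label{thm:sing}
Suppose in addition that $|\partial^\alpha\widehat{\psi^l}(\xi)|\le C|\xi|^{m+1-|\alpha|}$ for $|\alpha|\le m$ and $|\xi|\le1$. There is $s_0>0$, depending only on the filters, such that the following hold for all $J\in\Z$ and all $f$ having a point singularity with profile $b$.
\begin{enumerate}
\item[a)] If $\sup_{t\ge1}b(t)/b(t^2)<\infty$, then, as $N\to\infty$,
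\[
W_N^J(f)=(1+o(1))\int_{|\xi|>a^{vN}}|\widehat f(\xi)|^2\,d\xi .
\]
\item[b)] If $b(t)=(1+t)^{-2s}$ with $0<s<s_0$, then
\[
\lim_{N\to\infty}W_N^J(f)^{1/N}=e^{\Theta(-2s\ln a)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We assume $\norm f=1$. Constants may now depend on $f$, $b$ and $J$, except for $t_0$ and $s_0$ below. Conditioning on the first letter gives, for $N\ge2$,
\begin{equation}\label{eq:first}
W_N^J(f)=\sum_{\lambda\in\Lambda_J}\p_\lambda(f)\,\PP_{f_\lambda}(M_{N-1}<J+j).
\end{equation}

\textit{Step 1: Deviations.} Choose $t_0\le z_1/2$ so small that $\Theta'$ and $\Theta''$ are positive on $[-2t_0,2t_0]$. By \eqref{eq:quasi}, we can also arrange that
\begin{equation}\label{eq:lower}
\E_g[e^{-tX_n}]\ge\tfrac12e^{n\Theta(-t)}\qquad(0\le t\le t_0,\ g\in\X_+,\ \Gamma(g)\le K_0).
\end{equation}
Put $s_0=\min\{1/2,\,t_0/(2\ln a)\}$. For $0\le t\le t_0$ and $\eps>0$, let $v_t=\Theta'(-t)$, and let $G_n$ be the event that $X_n\ge(v_t-\eps)n$ and $M_n\le(v_t+\eps)n$.

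Apply \eqref{eq:upper} with $\varphi=\LL_{-t}^{n-k}1$. For $g\in\X_+$, $1\le k\le n$ and real $|y|\le t_0$, this gives
\[
\E_g[e^{yX_k-tX_n}]\le C\Gamma(g)\,e^{k\Theta(y-t)+(n-k)\Theta(-t)} .
\]
We use Markov's inequality once with $k=n$ and small $y<0$, and once for each $k\le n$ with small $y>0$. Since $\Theta$ is increasing, the result is
\begin{equation}\label{eq:dev}
\E_g[e^{-tX_n}\one_{G_n^c}]\le C_\eps\Gamma(g)\,e^{n\Theta(-t)-c_\eps n}.
\end{equation}

\textit{Step 2: The first layer is localized.} In both cases of the theorem,
\begin{equation}\label{eq:b}
b(xy)\le Cb(x)/y\qquad(x\ge0,\ 0<y\le1).
\end{equation}
This is clear in case b). In case a), iterating the hypothesis gives $b(x)\ge c(\ln x)^{-C}$ for $x\ge e$. For such $x$, either $xy\ge\sqrt x$ and $b(xy)\le Cb(x)$, or $1/y>\sqrt x$ and $b(xy)\le b(0)\le C\sqrt x\,b(x)$. The range $x\le e$ is trivial.

By the Leibniz rule, the hypothesis on the wavelets and \eqref{eq:b}, we have for $|\alpha|\le m$
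\[
|\partial^\alpha\widehat{T_\lambda f}(\xi)|^2\le Cb(a^j)\cdot
\begin{cases}|\xi|^{1-d},&|\xi|\le1,\\ \sum_{|\alpha'|\le m}|\partial^{\alpha'}\widehat{\psi^l}(\xi)|^2,&|\xi|>1.\end{cases}
\]
Thus $Q:=\norm{T_\lambda f}+\norm{|\xi|^\eta\widehat{T_\lambda f}}+\norm{T_\lambda f}_{(m)}$ satisfies $Q^2\le Cb(a^j)$. By the definition of $\Gamma$, we have $\Gamma(f_\lambda)\le C(Q/\sqrt{\p_\lambda})^{1/2+\kappa}\le CQ^2/\p_\lambda$. So $f_\lambda\in\X_+$ and
\begin{equation}\label{eq:loc}
\p_\lambda(f)\,\Gamma(f_\lambda)\le Cb(a^j).
\end{equation}
The right-hand side is summable over $\Lambda_J$, because $f\in L^2(\R^d)$.

\textit{Step 3: Proof of a).} Let $E(x)=\int_{|\xi|>a^x}|\widehat f|^2$. For large $x$,
\[
E(x)\ge cx\,b(a^{2x})\ge cx\,b(a^{x/2})\ge cx^{-C}.
\]
Fix $0<\eps<v/4$, and replace each probability in \eqref{eq:first} by $\one_{\{j>vN\}}$. By \eqref{eq:dev} with $t=0$ and by \eqref{eq:loc}, the letters with $|j-vN|>2\eps N$ cause an exponentially small error. For large $N$, the other letters cause an error of at most $C\eps Nb(a^{vN/2})\le C\eps E(vN)$.

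By \eqref{eq:LP} and \eqref{eq:decay}, the function $\sum_{j>x,\,l}|\widehat{\psi_\lambda}(\xi)|^2$ differs from $\one_{\{|\xi|>a^x\}}$ by at most $C\min\{|a^{-x}\xi|^2,|a^{-x}\xi|^{-4\eta}\}$. With \eqref{eq:b}, this gives
\[
\Big|\sum_{j>x,\,l}\p_\lambda(f)-E(x)\Big|\le Cb(a^x)=o(E(x)).
\]
Take $x=vN$, and let first $N\to\infty$ and then $\eps\to0$.

\textit{Step 4: Proof of b).} Let $t=2s\ln a$, so that $b(a^j)$ is comparable to $e^{-tj}$ on $\Lambda_J$. We have $\PP_{f_\lambda}(M_{N-1}<J+j)\le e^{t(J+j)}\E_{f_\lambda}[e^{-tX_{N-1}}]$. By \eqref{eq:upper} and \eqref{eq:loc}, each term of \eqref{eq:first} is therefore at most $Ce^{N\Theta(-t)}$. The terms with $j>vN$ sum to at most $Ce^{-tvN}\le Ce^{N\Theta(-t)}$, by convexity of $\Theta$. Hence $W_N^J(f)\le CNe^{N\Theta(-t)}$.

For the lower bound, let $n=N-2$ be large and $x=(v_t+2\eps)n$. By \eqref{eq:LP} and \eqref{eq:decay}, the filters with $|j-x|\le C$ carry at least half of the energy of $f$ in the shell $a^x\le|\xi|\le a^{x+1}$. So one of these letters has $\p_\lambda(f)\ge ce^{-tx}$, and then $\Gamma(f_\lambda)\le C$ by \eqref{eq:loc}. Lemma \ref{lem:jump} a) supplies a second letter, with $|j_2|\le C$ and conditional probability at least $c$, that leads to a state $g$ with $\Gamma(g)\le K_0$. By \eqref{eq:lower} and \eqref{eq:dev},
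\[
\PP_g(G_n)\ge e^{t(v_t-\eps)n}\,\E_g[e^{-tX_n}\one_{G_n}]\ge\tfrac14e^{n\Theta(-t)+t(v_t-\eps)n}.
\]
If the remaining $n$ letters lie in $G_n$, then $M_N\le C-\eps n<J$. Thus $W_N^J(f)\ge ce^{n\Theta(-t)-3t\eps n}$, and we let $\eps\to0$.
\end{proof}

\begin{remark}
For $b(t)=\ln^{-1-2s}(e+t)$ with $s>0$, part a) gives a remainder of exact order $N^{-2s}$. These signals lie in the logarithmic Sobolev spaces $H^{s'}_{\log}(\R^d)$ of \cite{FG} for all $s'<s$. So, for wavelets covered by both results, the exponent in \cite[Corollary 4.7 b)]{FG} is optimal.

The formula in a) fails for the power singularities in b). Indeed, $\Theta(-t)=-vt+\sigma^2t^2/2+O(t^3)>-vt$ for small $t>0$, so their remainder is exponentially larger than their energy above $a^{vN}$.
\end{remark}

\subsection{The width of the network}

Theorem \ref{thm:gap} c) says that, deep in the network, energy branches according to a stationary law $\mu$ that does not depend on the input. By \eqref{eq:moments}, $|j_1|$ has an exponential moment under $\mu$. Hence the entropy rate
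\[
\mathfrak h:=\lim_{n\to\infty}H_\mu(\lambda_{n+1}\mid\lambda_1,\dots,\lambda_n),
\]
taken with natural logarithms, is finite. It determines how many paths have to be computed.

\begin{theorem}\label{thm:width}
We have $\mathfrak h>0$, and the following hold as $J\to\infty$.
\begin{enumerate}
\item[a)] There are sets $P_J\subseteq\mathcal P_J$, closed under taking initial segments, with $\#P_J=e^{(\mathfrak h/v+o(1))J}$ and
\[
\sum_{p\in P_J}\norm{S_J[p]f}^2\to\norm f^2\qquad\text{for every }f\in L^2(\R^d).
\]
\item[b)] If $P_J\subseteq\mathcal P_J$ and $\limsup_JJ^{-1}\ln\#P_J<\mathfrak h/v$, then
\[
\sum_{p\in P_J}\norm{S_J[p]f}^2\to0\qquad\text{for every }f\in L^2(\R^d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:jump} a), every state in $\X_+$ with $\Gamma\le K_1$ has two distinct letters of probability at least $c$. By \eqref{eq:recur}, any rule that predicts a letter from the preceding ones therefore errs with $\PP_{g^*}$-probability at least $c/2$. By Theorem \ref{thm:gap} c), the same holds under $\mu$. The entropy of a probability vector is at least one minus its largest entry, so $\mathfrak h\ge c/2$.

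We use the Shannon--McMillan--Breiman theorem for countable alphabets \cite{Chung}. For a stationary ergodic process whose letters have finite entropy, it states that $-n^{-1}\ln\mu[\lambda_1,\dots,\lambda_n]\to\mathfrak h$ almost surely. Here square brackets denote cylinder sets. So there are sets $F_n\subseteq\Lambda^n$ with $\#F_n\le e^{(\mathfrak h+o(1))n}$ and $\mu[F_n]\to1$. Moreover, for fixed $\eps>0$, sets of at most $e^{(\mathfrak h-\eps)n}$ words of length $n$ have $\mu$-measure tending to $0$.

Let $\norm f=1$, $k=\lfloor\sqrt J\rfloor$, and $n_\pm=\lfloor J/v\pm J^{2/3}\rfloor$. Theorem \ref{thm:main} gives $\PP_f(n_-<\tau_J\le n_+)\to1$.

For b), Lemma \ref{lem:dictionary} b) allows us to discard the paths shorter than $n_-$. From the word of each remaining path, keep only the letters in positions $k+1,\dots,n_-$. This gives at most $\#P_J$ words, whose total $\mu$-measure tends to $0$. By Theorem \ref{thm:gap} c), so does their measure under $\PP_f\circ\Sigma^{-k}$. The latter bounds the energy of the remaining paths.

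For a), consider the set $F'=\{\lambda:|j|\le k\}^k\times F_{n_+-k}$, which has at most $e^{(\mathfrak h/v+o(1))J}$ elements. For $f\in\X$, \eqref{eq:moments} and Theorem \ref{thm:gap} c) give
\[
\PP_f[F']\ge\mu[F_{n_+-k}]-C\Gamma(f)(\rho^k+ka^{-\theta k})\to1 .
\]
By Lemma \ref{lem:dictionary} c), the same limit holds for all unit vectors. Let $P_J$ consist of the paths in $\mathcal P_J$ whose words are initial segments of elements of $F'$. By Lemma \ref{lem:dictionary} b), their energy is at least $\PP_f[F']-\PP_f(\tau_J>n_+)$, which tends to $1$. Finally, $\#P_J\le(n_++1)\#F'$. The matching lower bound on $\#P_J$ follows from the proof of b), applied along subsequences.
\end{proof}

Implementations usually keep only the paths along which the frequency decreases, since these carry nearly all the energy at the window sizes used in practice \cite[Section 3.1]{BM}. This property does not persist for large windows.

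\begin{corollary}
Suppose that some $|\psi^l|$ is not bandlimited, as is the case for compactly supported wavelets. Let $P_J^\downarrow$ be the set of paths in $\mathcal P_J$ along which the index $j$ is nonincreasing. Then every $f\in L^2(\R^d)$ satisfies
\[
\lim_{J\to\infty}\sum_{p\in P_J^\downarrow}\norm{S_J[p]f}^2=0 .
\]
\end{corollary}

\begin{proof}
We may assume $l=1$ and $\norm f=1$. Since $\widehat\phi$ vanishes at infinity, $\int|\widehat{g^*}|^2(1-|\widehat\phi|^2)>0$. So some letter $\lambda^+$ with $j\ge1$ has $\p_{\lambda^+}(g)\ge c$ for all $g$ near $g^*$. By \eqref{eq:recur} and Lemma \ref{lem:jump} a), $\PP_{g^*}(\lambda_{n+2}=\lambda^+)\ge c$ for all $n$. Hence $\mu(\lambda_1=\lambda^+)>0$.

By ergodicity, $\lambda^+$ occurs infinitely often $\mu$-almost surely. This event is shift-invariant, so Theorem \ref{thm:gap} c) shows that it also has $\PP_f$-probability one. Since $\tau_J\to\infty$, the probability that $\lambda^+$ is absent from the positions $2,\dots,\tau_J-1$ tends to $0$. Lemma \ref{lem:dictionary} b) completes the proof.
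\end{proof}

\section{Concluding remarks}

Theorem \ref{thm:main} gives the precise form of the delay \eqref{eq:FG} on which the counterexamples of F\"uhr and Getter rest. A fixed signal, shrunk by $k$ scales, releases its energy at depth $k/v$, up to fluctuations of order $\sqrt k$. The convergence cannot be uniform in the signal, because the unit sphere of $L^2(\R^d)$ is invariant under dilations.

Our proof defines $v$ and $\sigma$ through an eigenvalue and does not give them in closed form. To get a sense of their size, one can compute a related model with continuous scales, which lies outside our setting. In dimension one, consider the Cauchy wavelets $\widehat{\psi_{s,\pm}}(\xi)=4\pi s(\pm\xi)_+e^{-2\pi s|\xi|}$, $s>0$. They satisfy the Littlewood--Paley condition with respect to $ds/s$. For the Poisson kernels $k_t(x)=t/(\pi(t^2+x^2))$, direct integration gives
\[
|k_t*\psi_{s,\pm}|=\frac s{s+t}\,k_{s+t} .
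\]
So the cascade stays within this family. Under the energy distribution, the ratios $u=t/(s+t)$ of successive widths are independent with density $2(1-u)$ on $(0,1)$. The logarithm of the width is thus a random walk whose steps have mean $3/2$ and variance $5/4$. This corresponds to about $2.16$ octaves per layer.

Two questions are left open. Theorem \ref{thm:sing} b) is restricted to small $s$, because we control $\LL_z$ only near $z=0$. Exact bases for smoother inputs would require information about $\LL_z$ for larger negative $z$. Also, our results concern a fixed signal. Signals that vary with $J$ and have structure at all intermediate scales may descend at a different speed, and we have not determined the slowest one.

\end{document}
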